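# Thompson Sampling Without an Accurate Posterior: Log-Loss Training Competes with Every Efficient Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for Thompson sampling with approximate inference ask the approximation to stay close to the posterior in some divergence. When inference is computationally hard, this may be impossible for every efficient method. We show that closeness is unnecessary. Take any prior, any reward model, and any bandit algorithm $B$ that handles changing arm sets and an outside option. The regret of approximate Thompson sampling over $T$ rounds is bounded, up to absolute constants, by two terms. One is the regret of $B$ over $O(T\log T)$ rounds. The other is the log-loss that a polynomial-time reweighting, built from $B$, would remove from the approximate posterior. Consequently, a polynomial-size model trained by log-loss to predict the optimal arm competes with all algorithms of a given size, without any realizability assumption. Log-loss corresponds to the $\alpha$-divergence with $\alpha=1$. Under a standard cryptographic assumption, every other $\alpha$ can give linear regret on a problem where $\alpha=1$ gives constant regret. The factor $\log T$ is necessary.

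## 1 Introduction

Thompson sampling [2] plays each arm with the posterior probability that it is optimal. Outside conjugate models this probability is seldom computable, so implementations substitute a Markov chain, a variational fit, or a network trained on simulated problems. The basic theoretical question is what such a substitute must get right.

Earlier answers are stated as distances to the exact posterior. Phan et al. [3] show that a constant error in one $\alpha$-divergence can cause linear regret. Analyses of Langevin samplers [4, 5] avoid this by making the error vanish. Other bounds charge the square root of a divergence in each round [7, 8]. Huang et al. [6] allow a constant error in two $\alpha$-divergences. Huang, Lam and Zhang [1] carry this condition to linear bandits, and name non-linear rewards as future work. Networks can also be trained to output the optimal arm directly [9, 11]. The analyses in [9, 10] assume that the network matches its target, or nearly does.

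These assumptions leave out the case in which approximation is most needed. If inference is hard, every efficient sampler may be far from the posterior, and the regret of exact Thompson sampling may be out of reach. The appropriate question is then comparative: *does the best efficient approximation of the posterior explore as well as the best efficient bandit algorithm?* We answer this for arbitrary reward models. Our results are the following.

1) We give a black-box reduction that turns any bandit algorithm $B$ into a test for approximate posteriors. Either approximate Thompson sampling is competitive with $B$, or the test lowers its log-loss in proportion to the excess regret (Theorem 3.2). The constants do not depend on the model, the prior, or the number of arms.

2) We deduce that log-loss training on polynomially many simulations competes with all algorithms of a given circuit size at once (Theorem 3.5). The training procedure does not need to know any of them.

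3) We show that no other $\alpha$-divergence has this property, assuming that commitment schemes exist (Theorem 3.7). We also show that the logarithmic loss in the reduction is unavoidable (Theorem 3.8).

The closest earlier idea is due to Russo and Van Roy [12], who transfer the analysis of any upper confidence bound to exact Thompson sampling. Namkoong et al. [8] extend it to samplers with small KL error. Zimmert and Lattimore [13] give a transfer from mirror descent, and Sellke and Valiant [14] compare exact Thompson sampling with all policies in the number of mistakes. Our reduction uses nothing about $B$ except its regret. Judging a predictor by efficient tests comes from multicalibration, outcome indistinguishability and omniprediction [15, 16, 17]. The observation that large loss minimizers pass such tests is due to Błasiok et al. [18]. What we add is that one such test controls exploration.

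Unlike [1], we mainly study regret averaged over the prior. Theorem 3.2 holds for every prior, including a point mass. Theorem 3.5 concerns the prior used in training.

## 2 Methodology

**Notations.** We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. For a distribution $P$ and a function $g$, $Pg$ is the mean of $g$ under $P$. The horizon is $T\ge2$, arm sets have at most $K$ elements, and
$$m=\lceil\log_2T\rceil,\qquad \delta=2^{-m},\qquad M=2m+1,\qquad n=2MT,\qquad W=KT^2 .$$

A parameter $\theta^*$ is drawn from an arbitrary prior. Arm $x$ has mean reward $f(x)=f_{\theta^*}(x)\in[0,1]$. Pulling $x$ returns fresh feedback whose law depends only on $\theta^*$ and $x$. The feedback can be a noisy reward or any other observation.

In round $t$, a randomized rule that sees the past, but not $\theta^*$, produces a nonempty arm set $\mathcal X_t$. The learner pulls $x_t\in\mathcal X_t$ and receives feedback $o_t$. Let $H_t=(\mathcal X_1,x_1,o_1,\dots,\mathcal X_t)$, and let $x_t^*$ be the best arm in $\mathcal X_t$ under a fixed tie-breaking rule. The regret is
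$$R(T)=\mathbb E\sum_{t=1}^T\big(f(x_t^*)-f(x_t)\big).$$

### 2.1 Thompson Sampling with Approximate Inference

Let $\Pi_t$ be the law of $x_t^*$ given $H_t$. Exact Thompson sampling draws $x_t\sim\Pi_t$. A *sampler* draws $x_t\sim Q_t$, where $Q_t=Q_t(\cdot\mid H_t)$ is any distribution on $\mathcal X_t$. Drawing a parameter from an approximate posterior and playing its best arm is a special case. Expectations over histories always refer to the histories generated by the sampler itself.

### 2.2 Competitors and Their Indices

A *competitor* $B$ plays $n$ rounds under the same prior and feedback model. In each round it sees a nonempty *menu*, which contains at most $K$ arms and at most one *outside option*. An outside option pays a displayed amount $y\in[0,1]$ and gives no feedback. The competitor chooses an item using the menu, its transcript so far, and fresh randomness. Its regret in the round is measured against the best item on the menu.

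Let $R_B(n)$ be the supremum of its expected total regret over randomized adversaries that choose the menus and see the transcript, but not $\theta^*$. Any worst-case regret bound for $B$ also bounds $R_B(n)$. Standard methods, such as optimism [22] and inverse gap weighting [23], can treat the outside option as an arm with known reward.

The following procedure extracts from $B$ the price at which it is willing to try each arm. Pricing against a known reward goes back to Gittins [19], and the use of tokens resembles the eating algorithm of [20].

**The probe.** The inputs are a transcript of $B$, an arm set $\mathcal X$, and a *pool* of $W$ arms of $\mathcal X$, with repetitions allowed. Let $\widehat Q$ be the empirical distribution of the pool. Set $c_1=0$. For $\ell=1,\dots,T$, make the following pass.

1. Form the $2m$ *levels* $c_\ell\pm2^{-j}$, $1\le j\le m$, clipped to $[0,1]$ and counted with multiplicity. Give each level $W$ tokens, and each arm $x$ exactly $W\widehat Q(x)$ tokens.
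2. Repeat $MW$ times. Form the menu of all arms that still have a token, with the highest level that still has a token, if any, as outside option. Call $B$ on this menu with the input transcript and fresh randomness. Record the menu and the choice, and remove one token from the chosen item.
3. Let $u_\ell(x)$ be the level on the menu when $x$ lost its last token, or $0$ if there was none. If $x$ never had a token, let $u_\ell(x)=1$.
4. Set $c_{\ell+1}=\delta\lfloor\widehat Qu_\ell/\delta\rfloor$.

The probe returns the $TMW$ records and the index $U=\frac1T\sum_\ell u_\ell$. It pulls no arm.

Algorithm 1 in Appendix B uses repeated probes to convert a history $H_t$ into a transcript of $B$, and then returns an index $U_t:\mathcal X_t\to[0,1]$. It makes $O(KT^4\log^2T)$ calls to $B$ and to the sampler. It does not otherwise use the prior, the likelihood, or the reward function.

## 3 Regret Analysis

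Section 3.1 defines the error that an index can detect. Section 3.2 bounds the regret of any sampler by this error, and Section 3.3 shows that training makes it small. Section 3.4 contains the negative results.

### 3.1 The Alpha Divergence and the Detectable Error

We use the convention of [1]:
$$D_\alpha(\Pi,Q)=\frac{\sum_x\Pi(x)^\alpha Q(x)^{1-\alpha}-1}{\alpha(\alpha-1)},$$
with $D_1(\Pi,Q)=\mathrm{KL}(\Pi\|Q)$ and $D_0(\Pi,Q)=\mathrm{KL}(Q\|\Pi)$. Minimizing $\mathbb ED_1(\Pi_t,Q_t)$ is the same as minimizing the log-loss $\mathbb E[-\log Q_t(x_t^*)]$.

**Definition 3.1.** Let $U_t:\mathcal X_t\to[0,1]$ be a random function that is independent of $\theta^*$ given $H_t$. Put $z_t=U_t(x_t^*)-Q_tU_t$. The *gap* and the *gain* of $U_t$ are
$$\Gamma_t=\mathbb Ez_t,\qquad G_t=\mathbb E\log(1+z_t/2).$$

The gap is the advantage, in telling the optimal arm from a fresh sample, of the test that accepts $x$ with probability $U_t(x)$.

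The gain is a decrease in log-loss. Draw $x,x'$ independently from $Q_t$. Output $x$ with probability $\frac12+\frac14(U_t(x)-U_t(x'))$, and $x'$ otherwise. The output has law
$$Q_t^+(x)=Q_t(x)\Big(1+\tfrac12\big(U_t(x)-Q_tU_t\big)\Big),$$
and its expected log-loss is smaller than that of $Q_t$ by $G_t$. No predictor beats the posterior, so
$$G_t\le\mathbb ED_1(\Pi_t,Q_t).\tag{1}$$
The left side can be negligible while the right side is large.

### 3.2 Finite-Time Regret Bound of an Arbitrary Sampler

**Theorem 3.2 (Regret against any competitor).** For every sampler and every competitor $B$, the indices of Algorithm 1 satisfy
$$R(T)\le10R_B(n)+4\sum_{t=1}^T\Gamma_t+16,\tag{2}$$
$$R(T)\le18R_B(n)+10\sum_{t=1}^TG_t+30.\tag{3}$$

By (2), a sampler competes with every efficient $B$ if efficient tests with access to the sampler cannot distinguish its draws from the optimal arm. By (3), it is also enough that its log-loss cannot be improved cheaply. If $R_B(n)$ grows like $\sqrt n$, the longer horizon costs a factor $O(\sqrt{\log T})$.

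Taking $B$ to be computationally unrestricted gives divergence bounds for arbitrary non-linear models. Let $R^*(n)=\inf_BR_B(n)$.

**Corollary 3.3.** 1) Every sampler satisfies
$$R(T)\le18R^*(n)+10\sum_t\mathbb ED_1(\Pi_t,Q_t)+30.$$

2) Suppose, as in [1], that $D_{\alpha_1}(\Pi_t,Q_t)\le\epsilon$ and $D_{\alpha_2}(\Pi_t,Q_t)\le\epsilon$ for all $t$, where $\alpha_1>1$ and $\alpha_2<0$. Then
$$R(T)\le C\,T^{1-\rho}\big(R^*(n)+1\big)^\rho,\qquad\rho=\frac{\alpha_1-1}{\alpha_1}\cdot\frac{\alpha_2}{\alpha_2-1},$$
where $C$ depends only on $\epsilon,\alpha_1,\alpha_2$.

The linear dependence in part 1) is optimal. With two arms of known rewards $1$ and $0$, the sampler $(1-\epsilon,\epsilon)$ has regret $\epsilon T$ and divergence $-\log(1-\epsilon)$. Part 2) gives sublinear regret whenever $R^*(n)=O(n^{1-c})$ for some $c>0$. We do not claim that its exponent is sharp.

In linear bandits the probe can be skipped, because the Gaussian LinBUCB quantile of [1] already serves as an index. The next statement follows from the decomposition of [12] and allows arbitrary compact arm sets.

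**Proposition 3.4.** Suppose $f(x)=x^\top\theta^*\in[0,1]$ in dimension $d$, with $\|x\|\le1$, $\|\theta^*\|\le S$, and $\nu$-sub-Gaussian reward noise. Let $V_t=I+\sum_{r<t}x_rx_r^\top$, let $\hat\theta_t$ be the ridge estimate, and let $b=S+\nu\sqrt{d\log(1+T)+2\log T}$. Let $U_t(x)$ be $x^\top\hat\theta_t+b\|x\|_{V_t^{-1}}$ clipped to $[0,1]$. Then every sampler satisfies
$$R(T)\le4b\sqrt{2dT\log(1+T)}+\tfrac52\sum_tG_t+4 .$$

### 3.3 Finite-Time Regret Bound of a Trained Sampler

Assume now that arms and feedback are bit strings, and let $s$ be at least the bit length of a history. Let $R_s^*(n)$ be the infimum of $R_B(n)$ over competitors whose choice in each round is computed by a randomized Boolean circuit of size at most $s$. Only outside options that are multiples of $\delta$ are needed.

A *model* for round $t$ is a Boolean circuit. It reads $H_t$ and the outputs of the models of earlier rounds, and assigns each arm a weight in $\{1,\dots,KT\}$. Normalizing the weights gives $Q_t$. The models are trained forward in time, as in [21].

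**Log-loss training.** For $t=1,\dots,T$, simulate $N$ independent problems from the prior, running $Q_1,\dots,Q_{t-1}$, and record $(H_t,x_t^*)$ in each. Choose a model $Q_t$ that minimizes
$$\text{empirical log-loss}+\mu\cdot\text{circuit size}$$
up to an additive error $\eta\in[0,1]$.

**Theorem 3.5 (Regret after log-loss training).** There are choices of $1/\mu$ and $N$, polynomial in $s,K,T$ and $\log(1/\zeta)$, such that the following holds for every prior, feedback model and arm-set rule. The trained models have polynomial size, and with probability at least $1-\zeta$ over the simulations,
$$R(T)\le18R_s^*(n)+10\eta T+70 .$$

Nothing is assumed about how well small circuits approximate $\Pi_t$. The theorem reduces exploration to supervised learning. It bounds the number of simulations and the cost of running the trained sampler. It does not bound the cost of the empirical minimization.

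**Outline of Proof Techniques.** The tokens force $B$, whatever its preferences, to choose arms with the frequencies of the pool. An adversary who shows $B$ a random menu from the probe therefore makes it imitate the sampler, and $B$ must still have low regret. Low regret says two things about the index. A sampled arm is worth about its index or more, since $B$ preferred it to that price. An arm whose index is below a level is not worth much more than that level, since $B$ accepted the level while the arm was available. Only $O(\log T)$ levels are affordable, so they are placed dyadically around a center, and successive passes make the center agree on average with the mean index. Lemma A.1 turns these facts into a deterministic inequality.

### 3.4 Negative Results

We first show that the choice of log-loss matters.

**Assumption 3.6.** There is a polynomial-time randomized map $\mathrm{Com}$, with security parameter $T$, from $T$-bit integers to strings, with two properties. Different integers have disjoint sets of possible outputs. For every polynomial-size circuit family, the largest advantage in distinguishing $\mathrm{Com}(i)$ from $\mathrm{Com}(i')$ is $T^{-\omega(1)}$.

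Such commitments exist if some injective one-way function is secure against polynomial-size circuits [24, Section 4.4.1]. We call a sampler *efficient* if polynomial-size circuits simulate it up to total variation error $T^{-\omega(1)}$.

**Theorem 3.7 (Every $\alpha\neq1$ fails).** Suppose Assumption 3.6 holds, and fix $\alpha\ne1$. There is a family of problems indexed by $T$, simulable in polynomial time and with polynomially many arms, that has the following properties for large $T$.

1) A polynomial-size competitor has $R_B(n)\le2$. Hence log-loss training with $\eta\le1/T$ gives $R(T)=O(1)$.

2) Suppose an efficient sampler has $\mathbb ED_\alpha(\Pi_t,Q_t)<\infty$ and
$$\mathbb ED_\alpha(\Pi_t,Q_t)\le\inf_P\mathbb ED_\alpha(\Pi_t,P)+T^{-2}\tag{4}$$
for all $t\ge2$, where $P$ ranges over distributions that ignore the history. Then $R(T)=\Omega(T)$.

3) If $\alpha<1$, every efficient sampler has $\mathbb ED_1(\Pi_t,Q_t)\ge\frac14\log T$ for all $t\ge2$.

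Condition (4) asks only that the sampler fit as well as a constant does. Parts 1) and 3) give a problem where no efficient sampler keeps any $D_{\alpha_1}$ with $\alpha_1\ge1$ bounded, yet the trained sampler has constant regret.

The theorem also separates two uses of a divergence. As an error budget spent by an adversary, $D_1$ alone is insufficient [1, 3]. As a training objective for the law of the optimal arm, it is the only $\alpha$-divergence that always works.

Finally, both features of our benchmark are needed, even with exact inference.

**Theorem 3.8.** For every $C\ge1$ there is $c>0$ such that, for all large $T$, there are a noiseless multi-armed problem and a competitor $B$ for which exact Thompson sampling satisfies
$$R(T)>C\big(R_B(\lfloor cT\log T\rfloor)+1\big).$$
If menus may not contain outside options, the same holds with any horizon for $B$.

## 4 Conclusions

An approximate posterior can be far from the exact one and still explore nearly as well as any algorithm of comparable cost. The relevant error is the part of the log-loss that an efficient procedure could remove. Log-loss training eliminates this part, while the other $\alpha$-divergences can lead to linear regret. Two limitations remain. The general reduction takes time polynomial in the number of arms, so it does not cover implicitly described arm sets. The competitor must also tolerate adaptively chosen menus, so a guarantee that holds only for i.i.d. arm sets does not transfer.

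## References

[1] Z. Huang, H. Lam, H. Zhang. Bayesian bandit algorithms with approximate inference in stochastic linear bandits. arXiv:2406.14071, 2024.

[2] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[3] M. Phan, Y. Abbasi-Yadkori, J. Domke. Thompson sampling with approximate inference. arXiv:1908.04970, 2019.

[4] E. Mazumdar, A. Pacchiano, Y. Ma, P. Bartlett, M. Jordan. On Thompson sampling with Langevin algorithms. arXiv:2002.10002, 2020.

[5] P. Xu, H. Zheng, E. Mazumdar, K. Azizzadenesheli, A. Anandkumar. Langevin Monte Carlo for contextual bandits. ICML, 2022.

[6] Z. Huang, H. Lam, A. Meisami, H. Zhang. Optimal regret is achievable with bounded approximate inference error. arXiv:2201.12955, 2022.

[7] C. Qin, Z. Wen, X. Lu, B. Van Roy. An analysis of ensemble sampling. NeurIPS, 2022.

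[8] H. Namkoong, S. Daulton, E. Bakshy. Distilled Thompson sampling. arXiv:2011.14266, 2020.

[9] J. Lee, A. Xie, A. Pacchiano, Y. Chandak, C. Finn, O. Nachum, E. Brunskill. Supervised pretraining can learn in-context reinforcement learning. NeurIPS, 2023.

[10] L. Lin, Y. Bai, S. Mei. Transformers as decision makers. ICLR, 2024.

[11] M. Kobiela, M. U. Gutmann. Amortized Thompson sampling and efficient information-directed sampling for simulator-based design. arXiv:2610.32514, 2026.

[12] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

[13] J. Zimmert, T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. NeurIPS, 2019.

[14] M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[15] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML, 2018.

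[16] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.

[17] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.

[18] J. Błasiok, P. Gopalan, L. Hu, A. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

[19] J. Gittins. Bandit processes and dynamic allocation indices. *JRSS B*, 1979.

[20] A. Bogomolnaia, H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.

[21] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[22] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[23] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[24] O. Goldreich. *Foundations of Cryptography, Volume I*. Cambridge University Press, 2001.

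## A Proof

### A.1 Proofs of Results in Section 3.2

We begin with a deterministic property of the probe.

**Lemma A.1.** Let $f:\mathcal X\to[0,1]$ have maximum $f^*=f(x^*)$. Fix any pool and any outcome of the probe. Let $\beta$ be the total regret of the recorded choices, each on its own menu, divided by $TW$. Then
$$f^*-\widehat Qf\le4\big(U(x^*)-\widehat QU\big)+10\beta+12/T,\tag{5}$$
$$\widehat QU-U(x^*)\le2\beta+3/T.\tag{6}$$

*Proof.* In Steps 1 and 2 we fix a pass and drop the subscript $\ell$. Write $u^*=u(x^*)$ and $\bar u=\widehat Qu$.

*Step 1: the regret of one pass.* Define
$$a=\widehat Q(u-f)_+,\qquad b=\sum_{\text{levels }y}(f^*-y)_+\,\mathbf 1\{u^*<y\}.$$
The level on offer never increases during a pass. So whenever arm $x$ is chosen, either an outside option worth at least $u(x)$ is available, or $u(x)=0$. In both cases the regret is at least $(u(x)-f(x))_+$. Arm $x$ is chosen $W\widehat Q(x)$ times.

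Whenever a level $y>u^*$ is chosen, $x^*$ is still on the menu. Indeed, $u^*<1$ means that $x^*$ had tokens, and it loses the last one only after level $y$ is gone. The regret is then at least $(f^*-y)_+$, and each level is chosen $W$ times.

The pass therefore has regret at least $W(a+b)$. Writing $\langle\cdot\rangle$ for the average over passes,
$$\langle a\rangle+\langle b\rangle\le\beta.\tag{7}$$

*Step 2: comparison with the center.* We claim that
$$f^*-c\le4(u^*-c)_++2b+2\delta,\tag{8}$$
$$(c-u^*)_+\le2b+2(c-f^*)_++\delta.\tag{9}$$

For (8), we may assume $h=f^*-c\ge2\delta$. Choose $1\le j\le m$ with $h/4<2^{-j}\le h/2$. The level $y=c+2^{-j}$ is not clipped. If $u^*<y$, then $b\ge f^*-y\ge h/2$. Otherwise $u^*-c>h/4$.

For (9), we may assume $h=c-u^*>\delta$. Choose $1\le j\le m$ with $h/2\le2^{-j}<h$. The level $y=c-2^{-j}$ exceeds $u^*$ and is not clipped. Hence $b\ge f^*-y\ge h/2-(c-f^*)_+$.

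Now use the two relations
$$f^*-\widehat Qf\le(f^*-c)+(c-\bar u)+a,\qquad(u^*-c)_+=(u^*-\bar u)+(\bar u-c)+(c-u^*)_+ .$$
With (8) and (9), they give
$$f^*-\widehat Qf\le4(u^*-\bar u)+3(\bar u-c)+a+10b+8(c-f^*)_++6\delta.\tag{10}$$
Inequality (9) also gives
$$\bar u-u^*\le(\bar u-c)+2b+2(c-f^*)_++\delta.\tag{11}$$

*Step 3: averaging over passes.* Since $\bar u_\ell\le c_{\ell+1}+\delta$ and $\delta\le1/T$, telescoping gives $\langle\bar u-c\rangle\le2/T$. Moreover, $c_1=0\le f^*$ and
$$c_{\ell+1}-f^*\le\bar u_\ell-\widehat Qf\le a_\ell .$$
Hence $\langle(c-f^*)_+\rangle\le\langle a\rangle$. Averaging (10) and (11) and applying (7) proves (5) and (6). ∎

**Proof of Theorem 3.2.**

*Step 1: an adversary for $B$.* The adversary maintains a history $H_r$ of the sampler, starting with $r=1$. In each of the $n$ rounds, it draws a pool of $W$ independent samples from $Q_r$. It runs the probe on $\mathcal X_r$ with its own copy of $B$ and the current transcript. It then picks one of the $TMW$ positions uniformly and shows $B$ the menu recorded there.

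If $B$ takes the outside option, $H_r$ stays unchanged. If $B$ pulls an arm, the adversary calls that arm $x_r$ and the feedback $o_r$, generates $\mathcal X_{r+1}$, and increases $r$. After $T$ pulls it offers only an outside option. This adversary never sees $\theta^*$, so the expected regret of $B$ is at most $R_B(n)$.

The menu at any position of the probe is determined before the call made at that position. The choice recorded there thus has the same conditional law as the real answer of $B$. Since the probe is discarded after each round, we may take the real answer to be the recorded choice. This does not change the joint law of $\theta^*$, the history and the transcript. We use this coupling from now on.

*Step 2: the history is that of the sampler.* Every probe has exactly $TW$ records in which an arm is chosen, and $TW\widehat Q(x)$ of them choose $x$. Given the probe, an arm is therefore pulled with probability $1/M$, and in that case it has law $\widehat Q$.

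A uniformly chosen member of an i.i.d. pool has law $Q_r$, and the other $W-1$ members are independent draws. So a round can be generated in the following equivalent order.

- Toss a coin with success probability $1/M$.
- On failure, draw a pool, run the probe, and select a uniform record that chooses an outside option.
- On success, draw $x_r\sim Q_r$ and its feedback. Form the pool from $x_r$ and $W-1$ fresh draws, run the probe, and select a uniform record that chooses $x_r$.

If the $n$ rounds end before $T$ pulls, complete the history by running the sampler. In this description $(\theta^*,H_t)$ has exactly the law induced by the sampler, and all other variables are generated without reference to $\theta^*$.

Let $E_t$ be the event that the $t$-th pull occurs within the $n$ rounds. On $E_t$, let $\widehat Q_t$, $U_t$ and $\beta_t$ come from the probe in the round of that pull. Off $E_t$, let $U_t\equiv0$. Before conditioning on $x_t$, the pool of that round is i.i.d. from $Q_t$. Hence $U_t$ is independent of $\theta^*$ given $H_t$, and its conditional law is that of the output of Algorithm 1.

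*Step 3: summation.* Consider a round before the $T$-th pull has been made. Condition on $\theta^*$, the past, and the probe, but not on the selected position. The expected regret of $B$ is $\beta/M$, and an arm is pulled with probability $1/M$. Summing over rounds gives
$$\sum_t\mathbb E[\beta_t\mathbf 1_{E_t}]\le R_B(n).\tag{12}$$

By Step 2,
$$\mathbb E\big[(f(x_t^*)-\widehat Q_tf)\mathbf 1_{E_t}\big]=\mathbb E\big[(f(x_t^*)-f(x_t))\mathbf 1_{E_t}\big].$$
The pool is independent of the coin, and $U_t$ takes values in $[0,1]$. Bounding by the total variation distance,
$$\mathbb E\big[|\widehat Q_tU_t-Q_tU_t|\,\mathbf 1_{E_t}\big]\le\tfrac12\,\mathbb E\sum_x\sqrt{Q_t(x)/W}\le\frac1{2T}.$$
The number of successes in $n$ coin tosses has mean $2T$ and variance at most $2T$. Chebyshev's inequality gives $\mathbb P(E_t^c)\le2/T$. Off $E_t$, the regret of round $t$ is at most $1$ and $z_t=0$.

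Apply (5) on $E_t$, take expectations, and sum over $t$. With (12), this gives
$$R(T)\le4\sum_t\Gamma_t+2+10R_B(n)+12+2,$$
which is (2). In the same way, (6) gives
$$\sum_t\mathbb E(z_t)_-\le2R_B(n)+\tfrac72 .\tag{13}$$

By concavity, $\log(1+z/2)\ge z_+\log\frac32-z_-\log2$ on $[-1,1]$. Since $\frac52\log\frac32>1$ and $\frac52\log2<2$,
$$z\le\tfrac52\log(1+z/2)+z_-\qquad(|z|\le1).\tag{14}$$
Substituting (14) and (13) into (2) proves (3). ∎

**Proof of Corollary 3.3.** Part 1) follows from (1) and (3).

For part 2), let $\rho_1=(\alpha_1-1)/\alpha_1$ and $\rho_2=\alpha_2/(\alpha_2-1)$. For any $g$ with values in $[0,1]$, Hölder's inequality gives
$$\Pi_tg\le C(Q_tg)^{\rho_1},\qquad Q_tg\le C(\Pi_tg)^{\rho_2}.$$
The functions $g_\pm=(U_t-Q_tU_t)_\pm$ have the same mean under $Q_t$, so $\Pi_tg_+\le C(\Pi_tg_-)^\rho$. Given $(H_t,U_t)$, the arm $x_t^*$ has law $\Pi_t$. By Jensen's inequality and (13),
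$$\sum_t\Gamma_t\le C\sum_t\big(\mathbb E(z_t)_-\big)^\rho\le C\,T^{1-\rho}\big(R_B(n)+1\big)^\rho .$$
Insert this into (2). The remaining terms are absorbed if $R_B(n)+1\le T$, and otherwise the claim follows from $R(T)\le T$. Take the infimum over $B$. ∎

**Proof of Proposition 3.4.** Let $e_t=Q_t(U_t-f)_++(f(x_t^*)-U_t(x_t^*))_+$. Then $f(x_t^*)-Q_tf\le z_t+e_t$. The left side is nonnegative, so $(z_t)_-\le e_t$. By (14),
$$R(T)\le\tfrac52\sum_tG_t+2\sum_t\mathbb Ee_t .$$
We use two facts from [22]. With probability at least $1-1/T$, $|x^\top(\hat\theta_t-\theta^*)|\le b\|x\|_{V_t^{-1}}$ for all $x$ and all $t\le T$. Also, $\sum_t\|x_t\|_{V_t^{-1}}^2\le2d\log(1+T)$. Since $x_t\sim Q_t$, the Cauchy–Schwarz inequality yields $\sum_t\mathbb Ee_t\le2b\sqrt{2dT\log(1+T)}+2$. ∎

### A.2 Proofs of Results in Section 3.3

**Proof of Theorem 3.5.** Let $L_t(Q)$ be the population log-loss in round $t$, with the earlier models fixed.

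*Step 1: a slightly larger model realizes the gain.* Fix $Q_1,\dots,Q_t$ and a competitor of size $s$. Every random choice in Algorithm 1 can be made by choosing uniformly among $k$ alternatives, with $k$ polynomially bounded. Implement it as $\lfloor kv\rfloor$ for a fresh uniform $v\in[0,1)$.

These uniforms are independent of $(\theta^*,H_t)$, so they can be fixed to values for which the gain is at least $G_t$. Each fixed $v$ can be stored as the table $(\lfloor kv\rfloor)_k$. Then $Q_t^+$ is computed from $H_t$ and the outputs of $Q_1,\dots,Q_t$ by a circuit of size polynomial in $s,K,T$.

Let $Q'$ be the model with weights $\lceil KT\,Q_t^+(x)\rceil$. They lie in $\{1,\dots,KT\}$ and sum to at most $KT+K$, so $Q'\ge Q_t^+/(1+1/T)$. Thus, for a universal polynomial $p=p(s,K,T)$,
$$\operatorname{size}(Q')\le\operatorname{size}(Q_t)+p,\qquad L_t(Q')\le L_t(Q_t)-G_t+1/T.\tag{15}$$

*Step 2: generalization.* Take $p$ at least the size of the uniform model, and set $\mu=1/(Tp)$. Every loss lies in $[0,h]$, where $h=\log(K^2T)$. Comparison with the uniform model shows that $\operatorname{size}(Q_t)\le(h+2)Tp$. Both $Q_t$ and $Q'$ therefore have size at most $\bar s=(h+3)Tp$.

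There are $\exp(O(\bar s\log\bar s))$ such circuits. Choose $N$ of order $h^2T^2(\bar s\log\bar s+\log(T/\zeta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$, in every round all these circuits have empirical loss within $1/T$ of their population loss.

*Step 3: conclusion.* On this event, near-optimality of $Q_t$ gives
$$L_t(Q_t)\le L_t(Q')+\mu p+\eta+2/T .$$
With (15), this shows $G_t\le\eta+4/T$ for every $t$ and every competitor of size $s$. The claim follows from (3). ∎

### A.3 Proofs of Results in Section 3.4

**Proof of Theorem 3.7.** There are a safe arm $0$ and risky arms $1,\dots,A$, where $A=T^k$ for an integer $k\ge3$ depending on $\alpha$. The parameter contains an index $I\in\{0,\dots,A\}$ and one draw of $\mathrm{Com}(I)$. Given $I\ne0$, the index is uniform on the risky arms.

The safe arm pays $1/2$ and its feedback is the commitment. A risky arm reveals its exact reward. Let $\mathcal X_1=\{0\}$, and let all later arm sets contain every arm. For $t\ge2$, the history therefore determines $I$. Write $\mathbb P_0$ for the law given $I=0$, and $\xi$ for quantities of size $T^{-\omega(1)}$.

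*Case $\alpha<1$.* Let $\mathbb P(I=0)=1/2$, and add an independent fair bit $Z$ to the parameter. If $I\ne0$ and $Z=1$, arm $I$ pays $1$ and the other risky arms pay $1-T^{-2}$. Otherwise all risky arms pay $0$.

The competitor pulls one risky arm at its first opportunity. Afterwards it acts greedily, as if all risky arms had the observed value. Its regret is at most $1+nT^{-2}\le2$, which proves part 1).

For any efficient sampler and either value of $Z$,
$$\mathbb P(x_t=I\mid I\ne0,Z)\le T/A+\xi.\tag{16}$$
To see this, consider a run in which every risky arm returns the common value of the risky arms other than $I$. It agrees with the real run until $I$ is first pulled. Replacing $\mathrm{Com}(I)$ by $\mathrm{Com}(0)$ changes the probability that $I$ is ever pulled by at most $\xi$. The resulting run is independent of $I$ and visits at most $T$ arms.

The posterior is supported on $\{0,I\}$, so its entropy is at most $\log2$. By Jensen's inequality and (16),
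$$\mathbb ED_1(\Pi_t,Q_t)\ge-\tfrac14\log(T/A+\xi)-\log2\ge\tfrac14\log T .$$
This proves part 3).

For part 2), we first show that $\mathbb P_0(x_t\ne0)=O(T^{-2})$. When $I=0$, the posterior is the point mass at the safe arm. If $\alpha\le0$, finiteness of the objective then forces $Q_t(0)=1$ almost surely under $\mathbb P_0$.

If $0<\alpha<1$, apply (4) with $P$ the point mass at the safe arm. Together with (16) and Jensen's inequality, this gives
$$\mathbb E\big[\Pi_t(0)^\alpha\big(1-Q_t(0)^{1-\alpha}\big)\big]\le T^{-2}+\mathbb E\big[Q_t(I)^{1-\alpha}\mathbf 1\{I\ne0\}\big]\le T^{-2}+(T/A+\xi)^{1-\alpha}.$$
Since $1-v^{1-\alpha}\ge(1-\alpha)(1-v)$ on $[0,1]$, the left side is at least $\frac{1-\alpha}2\mathbb P_0(x_t\ne0)$. Taking $k\ge1+2/(1-\alpha)$ gives the claim.

Under $\mathbb P_0$, the sampler thus pulls no risky arm with probability $1-O(1/T)$. Before such a pull it sees only the commitment. By Assumption 3.6, it also pulls no risky arm with probability $1-o(1)$ given $I\ne0$ and $Z=1$. Hence $R(T)\ge(\frac18-o(1))T$.

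*Case $\alpha>1$.* Let $\mathbb P(I\ne0)=q=T^{-2}$. If $I\ne0$, arm $I$ pays $1$. All other risky arms pay $0$. Take $k\ge2/(\alpha-1)$, so that $qA^{\alpha-1}\ge1$. A competitor that treats every risky arm as worth $0$ has regret at most $nq\le2$, which proves part 1).

For $t\ge2$ the posterior is the point mass at $I$. Apply (4) with the distribution that puts mass $1/2$ on the safe arm and spreads the rest uniformly. For large $T$,
$$\mathbb E\,Q_t(I)^{1-\alpha}\le2^{\alpha-1}+q(2A)^{\alpha-1}+\alpha(\alpha-1)T^{-2}\le3q(2A)^{\alpha-1}.\tag{17}$$

Let $p_t=\mathbb P_0(x_t\ne0)$, and let $F$ be the event that arm $I$ is not pulled before round $t$. Until its first pull, the run differs from a run under $\mathbb P_0$ only through the commitment. Therefore
$$\mathbb P(F\mid I\ne0)\ge1-T/A-\xi\ge\tfrac12,\qquad\mathbb E[Q_t(I)\mathbf 1_F\mid I\ne0]\le p_t/A+\xi .$$
Jensen's inequality, conditionally on $F$ and $I\neq0$, gives
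$$\mathbb E\,Q_t(I)^{1-\alpha}\ge q\,2^{-\alpha}(p_t/A+\xi)^{1-\alpha}.$$
Comparing with (17), we get $(p_t+A\xi)^{\alpha-1}\ge2^{1-2\alpha}/3$. Since $A\xi\to0$, $p_t$ is bounded below by a positive constant. Hence $R(T)\ge\frac{1-q}2\sum_{t\ge2}p_t=\Omega(T)$. ∎

**Proof of Theorem 3.8.** Let $J=\lfloor\frac13\log_2T\rfloor$. For $j=1,\dots,J$, group $j$ has $2^j$ arms. Each is independently *good* with probability $1/T$. A good arm of group $j$ pays $2^{-j}$, and the others pay $0$. There are at most $2T^{1/3}$ such arms. One further arm is known to pay $0$ and wins all ties. Every arm is available in every round, and rewards are observed exactly.

*Step 1: Thompson sampling.* A given arm of group $j$ is the only good arm with probability at least $1/(2T)$. Until it is pulled, it is sampled with probability at most $1/T$ per round. It is therefore never pulled with conditional probability at least $(1-1/T)^T\ge1/4$. Summing over these disjoint events,
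$$R(T)\ge\sum_{j=1}^J2^j\cdot\frac1{2T}\cdot\frac14\cdot T2^{-j}=\frac J8 .$$

*Step 2: the competitor.* Fix a power of two $\Lambda\ge32C$. Let $v$ be the highest known value on the menu, or $0$ if no value is known. The competitor pulls an untried arm of a group with $2^{-j}\ge\Lambda v$ if the menu has one. Otherwise it takes the item worth $v$.

The best item on the menu is worth at most $v+\sum_x(f(x)-v)_+$, where the sum is over the untried arms on the menu. These arms still have their prior law, so each group contributes at most $1/T$ to the expected sum.

There are at most $2T^{1/3}$ exploring rounds. In them, the terms $v$ total at most $\sum_j2^j2^{-j}/\Lambda=J/\Lambda$. The sums total at most $2T^{1/3}J/T\le1$ in expectation. In any other round, only groups with $v<2^{-j}<\Lambda v$ contribute, and there are at most $\log_2\Lambda$ of them. For every horizon $n'$, we obtain
$$R_B(n')\le J/\Lambda+1+(n'/T)\log_2\Lambda .$$
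With $n'=\lfloor cT\log T\rfloor$ and $c$ small, $C(R_B(n')+1)<J/8$ for large $T$.

*Step 3: no outside options.* Let the competitor pull an untried arm whenever it can, and act greedily otherwise. It has regret in at most $2T^{1/3}$ rounds, and at most $\max_xf(x)$ in each. Since $\mathbb E\max_xf(x)\le J/T$, its expected regret is at most $1$ at every horizon. ∎

## B Pseudocodes

**Algorithm 1: the index $U_t$ of a competitor $B$**

*Input:* the history $H_t$, and sample access to $B$ and to $Q_r(\cdot\mid H_r)$ for $r\le t$.

1. Let $\tau$ be the empty transcript, and set $r=1$.
2. Repeat $n$ times. Toss a coin with success probability $1/M$.
   - **Failure.** Draw a pool of $W$ samples from $Q_r$, and run the probe on $(\tau,\mathcal X_r)$. Append to $\tau$ a uniformly chosen record whose choice is an outside option.
   - **Success and $r<t$.** Form a pool from $x_r$ and $W-1$ samples from $Q_r$, and run the probe on $(\tau,\mathcal X_r)$. Append to $\tau$ a uniformly chosen record whose choice is $x_r$, together with the feedback $o_r$. Increase $r$ by one.
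   - **Success and $r=t$.** Draw a pool of $W$ samples from $Q_t$, run the probe on $(\tau,\mathcal X_t)$, and return its index.
3. If nothing has been returned, return the zero function.
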